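# Robust Kernel Principal Component Analysis Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust kernel principal component analysis (rKPCA) fits an $l$-dimensional affine subspace by minimizing a concave loss of the squared residuals. We prove worst-case limits on this task for the linear kernel, with $l$ part of the input, assuming only P ≠ NP. For every bounded loss with finite slope at zero, including the two robust losses of Huang and Yeh, approximating the minimum within a fixed power of $l$ is NP-hard. The proof uses the word problem for groups and needs no probabilistically checkable proofs. For every concave loss that grows at most linearly with the distance, including Huber's loss and the sum of distances, every constant factor is NP-hard. Finally, when $L>l$ components may be returned, the bounded losses admit a factor of order $L/(L-l)$ up to a small additive error. We show that no smaller power of this quantity is attainable.

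*Keywords:* Kernel principal component analysis, robust estimation, outliers, hardness of approximation.

## 1. Introduction

Principal component analysis finds the subspace with the least sum of squared residuals, and kernel PCA (KPCA) does the same in a feature space [4]. Although the problem is not convex, one eigenvalue decomposition solves it exactly.

A few outliers can dominate a sum of squares. The minimum-psi principle therefore passes each squared residual through a concave function $\Psi$ [2, 3], and Huang and Yeh [1] minimize the resulting objective by a weighted Hebbian iteration. Their analysis concerns convergence to self-consistent weighted eigenvectors. They point out that early outliers can mislead the iteration, suggest a batch initialization, and leave the tuning of $\Psi$ open. One would like to know whether some initialization, some tuning rule, or some other efficient method always comes close to the best robust fit.

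In this article we show that, for the linear kernel and in the worst case, none does unless P = NP. For the robust losses of [1], even a factor polynomial in the number of components is NP-hard. Huber's loss and the sum of distances lead to convex problems in regression, yet here they admit no constant factor. Extra components do help, and for bounded losses we determine the exponent of that trade-off.

Section 2 reviews the objective and what is known about its complexity. Section 3 states the results and explains the ideas. Section 4 applies them to tuning, trimming, the Gaussian kernel and regression. Section 5 concludes, and the appendix contains the proofs.

## 2. Related Previous Work

### 2.1. Robust Kernel Principal Component Analysis

A *flat* is an affine subspace $F=\mu+\mathrm{Im}(\Gamma)$. For feature vectors $h_t=K(x_t,\cdot)$, $t=1,\dots,m$, the objective of [1, 2] and its optimal value are

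$$\mathrm{cost}(F)=\sum_{t=1}^m\Psi\big(\mathrm{dist}(h_t,F)^2\big),\qquad \mathrm{OPT}_l=\inf_{\dim F\le l}\mathrm{cost}(F).\tag{1}$$

By a *loss* we mean a continuous, concave, nondecreasing function $\Psi$ on $[0,\infty)$ that vanishes at $0$ but not identically. A *bounded loss* satisfies in addition $\sup\Psi=1$ and $\Psi(z)\le\beta z$ for some $\beta$. The functions

$$\Psi_1(z)=\frac{1-e^{-\beta z}}{\beta},\qquad \Psi_2(z)=-\frac1\beta\log\frac{1+e^{-\beta(z-\xi)}}2$$

of [1] become bounded losses after their value at zero is subtracted and they are rescaled. The choice $\Psi(z)=\sqrt z$ gives the sum of distances, whose minimizer is the subspace median.

### 2.2. Approximation Algorithms and Hardness

For the sum of $p$-th powers of distances with fixed $p\ge2$, constant factors are attainable [6]. For $1\le p<2$, Clarkson and Woodruff [5] give approximation schemes with running time exponential in a polynomial of $l$. They also prove NP-hardness of the factor $1+1/\mathrm{poly}(d)$ in dimension $d$.

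Hardt and Moitra [7] prove hardness of robust subspace recovery under the Small Set Expansion hypothesis. Bhaskara and Kumar [8] give algorithms that use extra dimensions and discard extra points. Their lower bounds rest on the same hypothesis or on the conjectured hardness of a dense subgraph problem.

Arora, Babai, Stern and Sweedyk [9] study the number of violated equations in a rational linear system. They obtain every constant factor under P ≠ NP, and larger but subpolynomial factors under a stronger assumption. Bhattiprolu, Guruswami, Lee and Ren [10] obtain every constant factor, by randomized reductions, for the sparsest vector in a real subspace. We also recall an announcement by OpenAI in 2026 of polynomial factors for the closest vector and binary nearest codeword problems. The unknowns there are integers or bits, whereas ours are real, and we do not use that work.

We know of no earlier NP-hardness result for (1) with a polynomial factor, or with an arbitrary constant factor for the subspace median.

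## 3. Approximate Robust KPCA and Its Complexity

### 3.1. Formulation of Approximate Robust KPCA

We use the linear kernel, so $h_t=x_t\in\mathbb Q^d$. Points may be repeated. The loss is fixed, and the input consists of the data, integers $l\le L<d$ and a threshold $\tau>0$. We say that *the factor $g$ is NP-hard* if it is NP-hard to distinguish

$$\mathrm{OPT}_l\le\tau\qquad\text{from}\qquad \mathrm{OPT}_L>g\tau .$$

If $\Psi$ can be evaluated efficiently and P ≠ NP, no polynomial-time algorithm can then always return an $L$-dimensional flat of cost at most $g\cdot\mathrm{OPT}_l$. The same holds for randomized algorithms unless NP ⊆ BPP. Hardness for some $L\ge l$ implies hardness for $L=l$.

For $L>l$ put $\kappa=L/(L-l)$. As a benchmark for the lower bounds, we record what a simple iteration achieves. It combines weights of Tyler's type [11] with a multiplicative form of the shrinking step of Frequent Directions [12].

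> **Algorithm 1: A benchmark iteration**
>
> Set $\Sigma=I$. For $k=1,\dots,N$:
>
> 1. Let $F_k$ be the range of $\Sigma-I$.
> 2. Draw a data point $x$ uniformly at random and put $s=x^\top\Sigma^{-1}x$.
> 3. If $s>0$, add $(\Psi(s)/s)\,xx^\top$ to $\Sigma$.
> 4. Divide the $L+1$ largest eigenvalues of $\Sigma$ by the smallest of them.
>
> Return the $F_k$ of least cost.

**Property 1.** *For a bounded loss and $L>l$, Algorithm 1 returns a subspace of dimension at most $L$ whose expected cost is at most*

$$3\kappa\,\mathrm{OPT}_l+\frac{2m(l+1)}{N}\log\Big(1+\beta N\max_t\|x_t\|^2\Big).$$

### 3.2. Inapproximability

The gap in our main theorem is geometric and does not depend on the loss.

**Theorem 1 (Polynomial Factors).** *For every $\theta\in[0,1)$ there is $c>0$ such that, given points in $\mathbb Z^d$ written in binary, it is NP-hard to distinguish the following cases.*

- *Some linear subspace of dimension $l=d-\lceil d^\theta\rceil$ is within distance $2^{-d}$ of all but a fraction $d^{-c}$ of the points.*
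- *Every affine hyperplane is within distance $2^{d}$ of at most a fraction $d^{-c}$ of the points.*

*Consequently, for every bounded loss the factor $l^{c/2}$ is NP-hard, even with $L=d-1$.*

The proof starts from a hard question about integer matrices: is a given matrix a product of given generators? We reduce the question modulo many primes, and for every pair of primes we ask for a product that is correct modulo both. A true product visits only a few residues modulo each prime. The key fact, Lemma 2, is the converse: if a few residues per prime serve all pairs, then a true product exists. Products are paths in a graph, and a path can be stored as a flow in the normal vector of a hyperplane.

The matrix problem comes from Sapir, Birget and Rips [13] and Mihailova [14]. Testing matrix words modulo primes goes back to Lipton and Zalcstein [15], and Condon [16] derived inapproximability from verifiers that read a proof once with little memory.

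The next theorem covers every loss for which the weighted residual $\sqrt z\,\dot\Psi(z)$ stays bounded as $z\to\infty$.

**Theorem 2 (Losses of at Most Linear Growth).** *Let $\Psi$ be a loss with $\liminf_{z\to\infty}\Psi(z)/\sqrt z<\infty$. For every $g>1$ there is $\delta>0$ such that the factor $g$ is NP-hard, even with $L\ge(1+\delta)l$.*

This includes the subspace median, the Huber and Cauchy losses, and $z^{p/2}$ for $0<p\le1$. The reduction is from Label Cover, with one normal vector for each chosen label. It faces two obstacles. If the labels are nearly parallel, a loss that is convex in the distance lets one average them cheaply. If they are orthogonal, one can take all labels of a few vertices. We avoid both by spreading each label evenly over many widely separated dimension scales (Lemma 3), a device reminiscent of embezzling states [17].

**Theorem 3 (The Price of Extra Components).** *Let $\Psi$ be a bounded loss and $\gamma\in(0,1)$. There are arbitrarily large constants $\kappa_0$ such that the factor $\kappa_0^{1-\gamma}$ is NP-hard on instances with $L/(L-l)\le\kappa_0$.*

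Thus $3\kappa$ in Property 1 cannot be replaced by $C\kappa^{1-\gamma}$ for any constant $C$. The proof uses a theorem of Minzer and Zheng [18] and no expansion hypothesis.

## 4. Examples

The following examples are mathematical consequences of Theorem 1 and its proof. We report no numerical experiments.

**Example 1 (Tuning and trimming).** Take $\Psi(z)=1-e^{-\beta z}$ with any $\beta\in[2^{-d},2^d]$. In the first case of Theorem 1 the optimal average loss is at most $d^{-c}+2^{-d}$. In the second case it tends to $1$. Hence the same instances are hard for all these values of $\beta$ at once.

They are also hard for trimmed PCA. In the first case, discarding a fraction $d^{-c}$ of the points leaves squared residuals of at most $4^{-d}$. In the second case, every subset containing more than a fraction $d^{-c}$ of the points has a squared residual above $4^d$.

**Example 2 (Gaussian kernel).** The kernel $\exp(-\varepsilon^2\|x-u\|^2/2)$ has the feature map

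$$h_x=e^{-\varepsilon^2\|x\|^2/2}\big(1,\ \varepsilon x,\ \varepsilon^2x^{\otimes2}/\sqrt{2!},\ \dots\big).$$

With $q=\varepsilon^2\|x\|^2$, the squared distance from $h_x$ to $(1,\varepsilon x,0,\dots)$ is $2+q-2e^{-q/2}(1+q)\le q^2$. Choose $\varepsilon$ with $\varepsilon\max_t\|x_t\|^2\le2^{-d}$. The vectors $h_t/\varepsilon$ are then within $2^{-d}$ of an isometric copy of the data.

Projecting a flat onto this copy of $\mathbb R^d$ increases neither its dimension nor its distance to points of the copy. So the polynomial factor is also NP-hard for the Gaussian kernel with the loss $\Psi(z/\varepsilon^2)$. Here the bandwidth and the scale of the loss are part of the input.

**Example 3 (Robust regression).** For some $c>0$, given a rational linear system in $d$ unknowns, it is NP-hard to distinguish two cases. In the first, all but a fraction $d^{-c}$ of the equations can be satisfied exactly. In the second, no real vector satisfies more than a fraction $d^{-c}$ of them within error $1$. This raises the factor of [9] to a polynomial, under P ≠ NP. The proof is at the end of Section 6.2.

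## 5. Conclusion

We have shown that the minimum-psi objective is NP-hard to approximate within any constant for all concave losses of at most linear growth in the distance. For the bounded losses, even a polynomial factor is NP-hard. A polynomial-time guarantee for iterative rKPCA must therefore restrict the instances, accept a large factor, or return extra components. For the last option and bounded losses, Theorem 3 gives the exponent of the trade-off.

Some questions remain. The exponent $c$ in Theorem 1 is small, and we have not determined its best value. The losses $z^{p/2}$ with $1<p<2$ are not covered. The instances of Theorems 1 and 3 have exponentially large coordinates, although their binary length is polynomial. Our results also leave room for efficient recovery under distributional assumptions on the inliers.

## 6. Appendix: Proofs of Theorems 1, 2 and 3

### 6.1. Points on a Curve

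A *bundle* is a list of vectors $a_1,\dots,a_J$, padded with zeros if necessary. Given $M>J$, its *curve* consists of the $M$ points

$$x_k=\sum_{j=1}^Jk^ja_j,\qquad k=1,\dots,M.$$

Given $r>0$, the bundle is *near* a flat if at least $J+1$ of these points are within distance $r$ of it. Put $Z=r(J+1)(M+1)^J$.

**Lemma 1.** *If $|\langle x_k,v\rangle-b|\le r$ for $J+1$ values of $k$, then $|\langle a_j,v\rangle|\le Z$ for all $j$. In particular, this bound holds for every unit normal $v$ of a flat that the bundle is near.*

*Proof.* The numbers $\langle a_j,v\rangle$ are coefficients of the polynomial $k\mapsto\langle x_k,v\rangle-b$, which has degree at most $J$. Interpolate it at the $J+1$ given integers. Each Lagrange basis polynomial has a nonzero integer denominator, and the coefficients of its numerator are at most $(M+1)^J$ in absolute value. ∎

### 6.2. Proof for Theorem 1

**Step 1: A matrix problem.** We use the following result of Sapir, Birget and Rips [13]. For every language in NP there are a finitely presented group $G=\langle X\mid\mathcal R\rangle$ with polynomially bounded Dehn function and a polynomial-time map from inputs to words $w$, such that the input is in the language exactly when $w=1$ in $G$. Fix this group for satisfiability.

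If $w=1$ in $G$, then in the free group $\mathsf F$ on $X$ we have $w=\prod_ju_jr_j^{\pm1}u_j^{-1}$, with $r_j\in\mathcal R$ and polynomially many factors. By van Kampen's lemma, the $u_j$ can be taken of polynomial length [19].

Following Mihailova [14], let $S\subset\mathsf F\times\mathsf F$ consist of the elements $(x,x)^{\pm1}$ for $x\in X$ and $(r,1)^{\pm1}$ for $r\in\mathcal R$. If $w=1$ in $G$, then

$$(w,1)=\prod_j(u_j,u_j)(r_j,1)^{\pm1}(u_j,u_j)^{-1}$$

is a product of polynomially many elements of $S$. Conversely, the two components of every element of $\langle S\rangle$ are equal in $G$.

Free groups of finite rank embed in $SL_2(\mathbb Z)$ [20], so we regard $\mathsf F\times\mathsf F$ as a subgroup of $SL_4(\mathbb Z)$. Let $T$ be the matrix of $(w,1)$. We thus have a fixed finite symmetric set $S\subset SL_4(\mathbb Z)$. From a formula we compute $T$ and a polynomially bounded integer $n$, with the entries of $T$ at most $2^n$ in absolute value, such that:

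- if the formula is satisfiable, $T$ is a product of at most $n$ elements of $S$;
- otherwise $T\notin\langle S\rangle$.

We may assume that $n$ exceeds any given constant.

**Step 2: Lists of residues.** Let $P$ be the set of the first $N=n^{16}$ primes, and write $G_p=SL_4(\mathbb F_p)$. Suppose lists $\mathcal L_p\subseteq G_p$ are given. Call $(p,q)\in P^2$ *connected* if there is a word in $S$ with two properties. Its product is congruent to $T$ modulo $p$ and modulo $q$. The product of each nonempty prefix reduces into $\mathcal L_p$ modulo $p$ and into $\mathcal L_q$ modulo $q$.

**Lemma 2.** *If $T\notin\langle S\rangle$ and all pairs are connected, then $\sum_p|\mathcal L_p|>n^3N$.*

*Proof.* Suppose that $\sum_p|\mathcal L_p|\le n^3N$. Put

$$\epsilon=\frac1{8|S|n^3},\qquad H=16|S|n^6 .$$

The entries of $T$, and of any product of at most $H$ generators, have $O(H)$ bits. Hence two distinct such matrices are congruent modulo at most $C_0H$ primes, where $C_0$ depends only on $S$.

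Call $A\in\langle S\rangle$ *heavy* if $A\bmod p\in\mathcal L_p$ for at least $\epsilon N$ primes $p\in P$. Let $\mathcal B$ be the set of matrices that can be reached from $I$ in the Cayley graph of $\langle S\rangle$ by a walk whose vertices after the first are all heavy.

We claim that $|\mathcal B|\le H$. Otherwise breadth-first search gives $H$ distinct heavy matrices, each a product of at most $H$ generators. For each $p$, the size of $\mathcal L_p$ is at least the number of these matrices that reduce into it, minus the number of pairs of them that are congruent modulo $p$. Summing over $p$ gives

$$\sum_p|\mathcal L_p|\ge H\epsilon N-C_0H^3=2n^{19}-O(n^{18})>n^3N,$$

a contradiction. This proves the claim.

Now follow the word that connects a pair $(p,q)$, multiplying over the integers. There are two possibilities.

If the walk stays in $\mathcal B$, it ends at some $A\in\mathcal B$ with $A\ne T$ and $A\equiv T \pmod p$. At most $C_0H^2$ primes $p$ allow this. These account for a fraction at most $C_0H^2/N<1/2$ of the pairs.

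Otherwise, the first vertex $A$ of the walk outside $\mathcal B$ is a neighbor of $\mathcal B$ and is not heavy. It reduces into both $\mathcal L_p$ and $\mathcal L_q$. There are at most $H|S|$ such neighbors, and each serves a fraction at most $\epsilon^2$ of the pairs. These account for a fraction at most $H|S|\epsilon^2=1/4$.

The two possibilities do not cover all pairs, which is a contradiction. ∎

**Step 3: The data set.** A *label* is a pair $(p,A)$ with $p\in P$ and $A\in G_p$. Identify the labels with distinct elements of $\mathbb F_Q$, where $Q\ge n^2N$ is a polynomially bounded prime. Put $t=\lceil Q/(n^2N)\rceil$. For $(i,j)\in\mathbb F_Q^2$ define the *test* $\{i+jk:1\le k\le t\}$.

The elements of a random test are uniform and pairwise independent, as in [21]. For a fixed set of $u\ge1$ labels, the union bound and Chebyshev's inequality give

$$\Pr(\text{the test meets it})\le\frac{2u}{n^2N},\qquad \Pr(\text{the test misses it})\le\frac{n^2N}{u}.\tag{2}$$

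For each $(p,q)\in P^2$, form a graph on $G_p\times G_q$ with an edge from $(A,B)$ to $(As,Bs)$ for every $s\in S$. Its source is $(I,I)$ and its sink is the reduction of $(T,T)$. The vertex $(A,B)$ carries the labels $(p,A)$ and $(q,B)$. Take the disjoint union of these graphs. For a vertex $x$ and an edge $e$ put

$$\chi(x)=1_{x\text{ is a source}}-1_{x\text{ is a sink}},\qquad \partial(x,e)=1_{x\text{ is the tail of }e}-1_{x\text{ is the head of }e}.$$

Let $\mathbb R^{d_0}$ have one basis vector $\mathbf e_0$ and one basis vector $\mathbf e_e$ for each edge. For a large integer $D$, define the vectors in the following table. The last column gives their inner products with $v=\lambda\mathbf e_0+D^{-2}\sum_ey_e\mathbf e_e$.

| Name | Vector | Inner product with $v$ |
|---|---|---|
| anchor of $e$ | $D\mathbf e_e$ | $y_e/D$ |
| balance of $x$ | $D^3\sum_e\partial(x,e)\mathbf e_e-D\chi(x)\mathbf e_0$ | $D\big(\sum_e\partial(x,e)y_e-\lambda\chi(x)\big)$ |
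| probe of $e$ | $D^3\mathbf e_e$ | $Dy_e$ |

Fix an integer $\nu\ge\theta/(1-\theta)$ and take $d_0^{\nu}$ orthogonal copies of this space. The total dimension is $d=d_0^{\nu+1}$, and there are at least $d^\theta$ copies.

The bundle of a test contains, from every copy, all anchors, all balances, and the probes of the edges that have an endpoint carrying a label in the test. Let $J$ be the largest bundle size, and put $M=nJ$ and $r=2^d$. The data set is the union of the curves of all tests. The numbers $J$, $M$ and $Z$ do not depend on $D$, so we can set

$$D=8d^2Z+2^ddnJM^J .$$

This number has polynomially many bits, and the construction takes polynomial time.

**Step 4: Satisfiable formulas.** Follow a word of length at most $n$ for $T$ in every pair graph, and let $y_e\le n$ be the number of times the edge $e$ is used. With $\lambda=1$, the vector $v$ is orthogonal to all balances. Its copies are mutually orthogonal and have norm at least $1$. Let $F$ be their orthogonal complement, which has dimension at most $l$.

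The visited vertices carry at most $(n+1)N$ labels. By (2), all but a fraction $4/n$ of the tests miss these labels. For such a test, the probes in the bundle are orthogonal to every copy of $v$, so only the anchors contribute. Every point of its curve is therefore within distance $d\,JM^Jn/D\le2^{-d}$ of $F$.

**Step 5: Unsatisfiable formulas.** Let $F$ be a hyperplane with unit normal $v$. We show that at most a fraction $1/n$ of the bundles are near $F$. We may assume that at least one is.

By Lemma 1 applied to the anchors, all edge coordinates of $v$ are at most $Z/D\le1/(8d^2)$ in absolute value. Hence some copy has $|\lambda|\ge1/(2d)$. We work in that copy. The balances give

$$\Big|\sum_e\partial(x,e)y_e-\lambda\chi(x)\Big|\le Z/D\quad\text{for every vertex }x.\tag{3}$$

Let $\mathcal L_p$ consist of those $A$ for which $(p,A)$ lies in no test whose bundle is near $F$. Call a vertex *listed* if both its labels belong to the lists. The probes give $|y_e|\le Z/D$ for every edge with an unlisted endpoint.

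Suppose that a pair $(p,q)$ is not connected. In its graph, let $W$ be the set of vertices reachable from the source by walks whose vertices after the first are all listed. Then $W$ contains the source but not the sink. Since $S$ is symmetric, every edge with exactly one endpoint in $W$ has an unlisted endpoint. Summing (3) over $W$ cancels the edges inside $W$. There are fewer than $d$ vertices and fewer than $d$ edges, so

$$|\lambda|\le2dZ/D\le1/(4d),$$

a contradiction.

Thus all pairs are connected, and by Lemma 2 the lists contain more than $n^3N$ labels. Every test whose bundle is near $F$ misses them all. By (2), such tests form a fraction at most $1/n$. Every other curve has at most $J=M/n$ points within distance $r$ of $F$. In total, at most a fraction $2/n$ of the points are within distance $2^d$ of $F$.

**Step 6: Conclusion.** Since $d$ is polynomial in $n$, there is $c>0$ with $4/n\le d^{-c}$. This proves the first assertion. For a bounded loss and large $d$, the two cases give respectively

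$$\mathrm{OPT}_l\le m(d^{-c}+\beta4^{-d})\le2md^{-c},\qquad \mathrm{OPT}_{d-1}\ge m(1-d^{-c})\Psi(4^d)>m/2 .$$

The gap is at least $d^c/4\ge l^{c/2}$. ∎

For Example 3, take one copy, omit the anchors and fix $\lambda=1$. Each data point $x$ gives the equation $\langle x,v\rangle=0$ in the unknowns $y_e$. Step 4 now yields exact solutions. Step 5 applies with $r=1$, because the anchors and the normalization of $v$ were needed only to bound $|\lambda|$ from below.

### 6.3. Proof for Theorem 2

We use Label Cover in the form given by parallel repetition of 3SAT-5 [22, 23]. An instance is a simple biregular bipartite graph on $U\cup W$, with a map $\pi_{uw}:[R]\to[R]$ on each edge. Labels $\alpha_u$ and $a_w$ satisfy the edge if $\pi_{uw}(\alpha_u)=a_w$. There is $\sigma>0$ such that, for arbitrarily large constants $R$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $R^{-\sigma}$ can.

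The degrees depend only on $R$. With an even number of repetitions, the degree $d_W$ on the side $W$ is a square. Taking two disjoint copies, we may assume that $|U|$ is even.

Fix an integer $C\ge8g+2$ and put $b=128C$.

**Step 1: Vectors for the labels.**

**Lemma 3.** *There are unit vectors $\phi_1,\dots,\phi_R\in\mathbb Q^\Delta$, with $\Delta$ bounded by a polynomial in $\log R$ that depends only on $b$, having the following property. Let $y_1,\dots,y_R$ be vectors of norm at most $1/b$, and suppose that $B=\sum_\alpha\phi_\alpha y_\alpha^\top$ has operator norm at most $2$. Then*

$$\|B\|_F^2\le\frac8b\sum_\alpha\|y_\alpha\| .$$

*Proof.* Put $n_0=1$. For $j=1,\dots,b^2$, let $\epsilon_j=1/(b^4n_{j-1})$, let $q_j$ be the least power of $4$ with $q_j\ge(\log_2R)/\epsilon_j$, and let $n_j=q_j^2$.

Assign to the labels distinct polynomials of degree at most $\log_2R$ over $\mathbb F_{q_j}$. Let $\phi^j_\alpha\in\mathbb Q^{n_j}$ be the normalized indicator of the graph of the polynomial of $\alpha$. Distinct vectors at level $j$ have inner product in $[0,\epsilon_j]$. Set $\phi_\alpha=b^{-1}\bigoplus_j\phi_\alpha^j$. The $n_j$ increase and satisfy $n_j\le(4b^4n_{j-1}\log_2R)^2$, which gives the bound on $\Delta=\sum_jn_j$.

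Let $Y=\sum_\alpha\|y_\alpha\|$, and let $B_j$ be the block of rows of $B$ at level $j$. It has rank at most $n_j$, operator norm at most $2$ and nuclear norm at most $Y/b$. These facts, and a direct expansion of the square, give three bounds:

$$\|B_j\|_F^2\le4n_j,\qquad \|B_j\|_F^2\le\frac{2Y}b,\qquad \|B_j\|_F^2\le\frac{1}{b^2}\Big(\frac Yb+\epsilon_jY^2\Big).$$

Use the first bound for the levels with $n_j\le Y/b^3$. They contribute at most $4Y/b$ in total. Use the second bound for the first remaining level, if there is one. All later levels have $\epsilon_jY\le1/b$, so by the third bound they contribute at most $2Y/b$ in total. ∎

**Step 2: The data set.** Each $u\in U$ receives its own block of orthonormal basis vectors $\mathbf f_{u,i}$ $(i\le\Delta)$ and $\mathbf e_{u,\alpha}$ $(\alpha\le R)$. Thus $d=(\Delta+R)|U|$. Put

$$l=d-|U|,\qquad L=d-|U|/2 ,$$

so that $L\ge(1+\delta)l$ with $\delta=1/(2\Delta+2R)$.

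Let $\Omega=8C(\Delta+R)$. Let $D$ be an integer constant with $D^2\ge8(2\Delta+R)$, to be fixed in Step 5. Write $p_{u,\alpha}=D^2\mathbf e_{u,\alpha}$. The data are the following weighted points.

1. The points $\pm p_{u,\alpha}$, each of weight $1$.
2. The points $\pm D\mathbf e_{u,\alpha}$ and $\pm D\big(\mathbf f_{u,i}-\sum_\alpha\phi_\alpha(i)p_{u,\alpha}\big)$, each of weight $\Omega$.
3. For each $w\in W$ and $a\in[R]$, the points
$$d_W^{-1/2}\sum_{u\sim w}\ \sum_{\alpha:\pi_{uw}(\alpha)=a}\pm\,p_{u,\alpha}$$
for all choices of signs. They share a total weight $|U|/|W|$ equally.

The weights are rational constants, so repetition realizes them up to a common factor. Their sum is $\Omega'|U|$ for a constant $\Omega'$ that does not depend on $D$.

**Step 3: Satisfiable instances.** Given a satisfying labeling, let $F$ be the orthogonal complement of the vectors

$$v_u=\sum_i\phi_{\alpha_u}(i)\mathbf f_{u,i}+D^{-2}\mathbf e_{u,\alpha_u}.$$

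These are mutually orthogonal and have norm at least $1$, so $\dim F=l$. Only the following points can lie outside $F$.

- The points $\pm p_{u,\alpha_u}$, and the points of type 3 with $a=a_w$. They have total weight $3|U|$ and distance at most $1$.
- The points $\pm D\mathbf e_{u,\alpha_u}$. They have total weight $2\Omega|U|$ and distance at most $1/D$.

**Step 4: Instances of small value.** Let $\mathcal T(F)$ be the weighted sum of $\min\{1,\mathrm{dist}(x,F)\}$ over the data. We claim that, if $R$ is large enough, every flat with $\dim F\le L$ has $\mathcal T(F)>C|U|$.

Suppose that $\mathcal T(F)\le C|U|$. Let the columns of $V$ be an orthonormal basis of the normal space of $F$, and let $V_u$ consist of the rows of $V$ in block $u$. Then

$$\sum_u\|V_u\|_F^2\ge|U|/2.\tag{4}$$

For every $x$, at least one of $x$ and $-x$ has distance at least $\|V^\top x\|$ from $F$. Put $y_{u,\alpha}=V^\top p_{u,\alpha}$ and $B_u=\sum_\alpha\phi_\alpha y_{u,\alpha}^\top$.

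Call $u$ *bad* if one of its points of type 2 has $\|V^\top x\|\ge1$. At most $C|U|/\Omega$ vertices are bad. Each contributes at most $\Delta+R$ to (4), so together they contribute at most $|U|/8$.

If $u$ is not bad, each $\mathbf e$-row of $V_u$ has norm below $1/D$, and each $\mathbf f$-row is within $1/D$ of the corresponding row of $B_u$. Hence

$$\|B_u\|\le2,\qquad \|V_u\|_F^2\le2\|B_u\|_F^2+\frac{2\Delta+R}{D^2}\le2\|B_u\|_F^2+\frac18 .$$

Call such a vertex *light* if $\|y_{u,\alpha}\|\le1/b$ for all $\alpha$, and *marked* otherwise. Lemma 3 and the points of type 1 give

$$\sum_{u\text{ light}}2\|B_u\|_F^2\le\frac{16}b\,\mathcal T(F)\le\frac{|U|}8 .$$

A marked vertex has $2\|B_u\|_F^2\le8\Delta$. Comparing with (4), we find that at least $|U|/(64\Delta)$ vertices are marked.

For each marked $u$, choose $\alpha_u$ with $\|y_{u,\alpha_u}\|>1/b$. Let $\rho_{w,a}$ be the fraction of the neighbors $u$ of $w$ that are marked and have $\pi_{uw}(\alpha_u)=a$. Write $\mathrm E_w$ for the average over $W$. Biregularity and the bound on the value of the instance give

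$$\mathrm E_w\sum_a\rho_{w,a}\ge\frac1{64\Delta},\qquad \mathrm E_w\sum_a\rho_{w,a}^2\le\mathrm E_w\max_a\rho_{w,a}\le R^{-\sigma}.\tag{5}$$

Take a point $x$ of type 3 for $(w,a)$ with random signs, and put $\zeta=V^\top x$. Then $\mathrm E\|\zeta\|^2\ge\rho_{w,a}/b^2$ and $\mathrm E\|\zeta\|^4\le3(\mathrm E\|\zeta\|^2)^2$. By the Paley–Zygmund inequality, $\|\zeta\|\ge\sqrt{\rho_{w,a}}/(2b)$ with probability at least $3/16$. At least half of these points are that far from $F$. Therefore

$$\mathrm E_w\sum_a\sqrt{\rho_{w,a}}\le22\,bC.\tag{6}$$

Hölder's inequality applied to (5) and (6) yields

$$\frac1{64\Delta}\le(22\,bC)^{2/3}R^{-\sigma/3}.$$

This fails for large $R$, because $\Delta$ is polynomial in $\log R$. The claim follows.

**Step 5: Choice of scale.** The function $f(s)=\Psi(s^2)/s$ is continuous and positive, and its lower limit at infinity is finite. There is a rational $s>0$ such that

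$$f(s')\ge f(s)/2\quad\text{for all }s'\in[s/\Omega',s].$$

Indeed, if the lower limit is positive, take a large $s$ at which $f$ is close to it. If it is zero, take $s$ just below a point $s_0>\Omega'$ that minimizes $f$ on $[1,s_0]$.

Together with monotonicity, this gives

$$\Psi(s^2\rho^2)\ge\tfrac12\Psi(s^2)\big(\min\{1,\rho\}-1/\Omega'\big)\quad\text{for all }\rho\ge0 .$$

Now choose $D$ so large that also $2\Omega\,\Psi(s^2/D^2)\le\Psi(s^2)$, and multiply all data points by $s$. Step 3 gives $\mathrm{OPT}_l\le4|U|\Psi(s^2)$ for satisfiable instances. Step 4 gives $\mathrm{OPT}_L\ge\frac12(C-1)|U|\Psi(s^2)$ for instances of small value. The ratio $(C-1)/8$ exceeds $g$. ∎

### 6.4. Proof for Theorem 3

A $k$-CSP has a collection $E$ of constraints, each on $k$ distinct variables with values in $[R]$. Its value is the largest fraction of constraints that one assignment satisfies. Minzer and Zheng [18, Theorem 1.4] prove that for all $k$, all $\varepsilon,\delta>0$ and all sufficiently large $R$, it is NP-hard to distinguish value at least $1-\delta$ from value at most $R^{-(1-\varepsilon)(k-1)}$.

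Fix $k>3/\gamma$, $\delta=1/2$ and $\varepsilon=1/(k(k-1))$. The second bound is then $R^{-k+1+1/k}$. By repeating constraints, assume that $8$ divides $|E|$.

Let $\mathcal C$ be the set of pairs $(e,\alpha)$, where $\alpha\in[R]^k$ satisfies $e$. A random assignment has expected value $|\mathcal C|/(|E|R^k)$. If $|\mathcal C|>R^{1+1/k}|E|$, the instance is therefore in the first case, and we replace it by a trivial satisfiable one. So we may assume that $|\mathcal C|\le R^{1+1/k}|E|$.

**Step 1: The data set.** Take basis vectors $\mathbf e_e$ for $e\in E$ and $\mathbf e_{e,\alpha}$ for $(e,\alpha)\in\mathcal C$. Define anchors $D\mathbf e_{e,\alpha}$, balances $D^3\sum_\alpha\mathbf e_{e,\alpha}-D\mathbf e_e$, and probes $D^3\mathbf e_{e,\alpha}$.

For a variable $i$ and a value $a$, the bundle $(i,a)$ contains all anchors, all balances, and the probes of the pairs $(e,\alpha)$ that give $i$ the value $a$. Let $J$ be the largest bundle size and put $M=2J$. Include the curve of $(i,a)$ once for every constraint that contains $i$.

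Fix an integer $r$ with $\Psi(r^2)\ge1/2$. Choose an integer $D$ with polynomially many bits such that $D>d^2Z$ and $m\beta(dJM^J/D)^2\le1$. Put

$$l=d-|E|/2,\qquad L=d-|E|/4,\qquad \tau=2k|E|M,\qquad g=R^{1-2/k}.$$

Since $d=|E|+|\mathcal C|$, we have $L/(L-l)\le\kappa_0:=8R^{1+1/k}$. Since $k>3/\gamma$, we have $g\ge\kappa_0^{1-\gamma}$ for large $R$.

**Step 2: Value at least one half.** Take an assignment and $|E|/2$ constraints that it satisfies, and let $\alpha_e$ be its restriction to $e$. Let $F$ be the orthogonal complement of the vectors $\mathbf e_e+D^{-2}\mathbf e_{e,\alpha_e}$ for these constraints. Then $\dim F=l$.

The curves of the assigned values contain $k|E|M$ points. On every other curve only the anchors contribute to the distance, which is at most $dJM^J/D$. Hence $\mathrm{cost}(F)\le k|E|M+1\le\tau$.

**Step 3: Small value.** Suppose that $\dim F\le L$ and $\mathrm{cost}(F)\le2g\tau$. Let $\mathcal L_i$ be the set of values $a$ for which the bundle $(i,a)$ is not near $F$. The curve of such a bundle costs at least $M/4$, so

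$$\sum_{e\in E}\sum_{i\in e}|\mathcal L_i|\le16\,gk|E|.\tag{7}$$

For large $R$ we have $16g<R$, so some bundle is near $F$.

Let $E'$ be the set of constraints that can be satisfied by values from the lists. We claim that $|E'|\ge|E|/4$. Otherwise $F$ has a unit normal $v$ with $v_e=0$ for all $e\in E'$, because its normal space has dimension at least $|E|/4$. By Lemma 1, the anchors give $|v_{e,\alpha}|\le Z/D$ for all pairs. If $e\notin E'$, every probe of $e$ lies in a bundle that is near $F$, so $|D^3v_{e,\alpha}|\le Z$. The balance of $e$ then gives $|v_e|\le dZ/D$. Thus all coordinates of $v$ are below $1/d$ in absolute value, which is impossible.

By (7), at most $|E|/8$ constraints have $\sum_{i\in e}|\mathcal L_i|>128gk$. Hence at least $|E|/8$ constraints in $E'$ satisfy $\prod_{i\in e}|\mathcal L_i|\le(128g)^k$. Choosing a value uniformly from each nonempty list shows that the instance has value at least

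$$\tfrac18(128g)^{-k}=\tfrac18\,128^{-k}R^{-k+2}.$$

For large $R$ this exceeds $R^{-k+1+1/k}$, a contradiction. Therefore $\mathrm{OPT}_L\ge2g\tau>g\tau$. ∎

### 6.5. Proof for Property 1

At the start of every iteration, $\Sigma-I$ is positive semidefinite of rank at most $L$. Hence $\dim F_k\le L$ and $s\ge z_k:=\mathrm{dist}(x,F_k)^2$.

Fix a flat $F^*$ of dimension at most $l$, and put $z_k^*=\mathrm{dist}(x,F^*)^2$. Let $V$ have $l+1$ orthonormal columns whose span contains $F^*$. Let $\Sigma_\perp$ be the compression of $\Sigma$ to the orthogonal complement of that span. The Schur complement formula gives

$$\det\Sigma_\perp=\det\Sigma\cdot\det(V^\top\Sigma^{-1}V).\tag{8}$$

Line 3 of the algorithm multiplies $\det\Sigma$ by $1+\Psi(s)\ge2^{\Psi(z_k)}$. If $s>0$, it multiplies $\det\Sigma_\perp$ by $1+\Psi(s)q/s$, where

$$q=\max_{0\ne u\perp V}\frac{\langle u,x\rangle^2}{u^\top\Sigma u}\le\min\{s,z_k^*\}.$$

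By concavity, this factor is at most $1+\Psi(q)\le e^{\Psi(z_k^*)}$.

Let $\omega\ge1$ be the divisor in line 4. That line divides $\det\Sigma$ by $\omega^{L+1}$, and the new inverse is at most $\omega$ times the old one. By (8), it divides $\det\Sigma_\perp$ by at least $\omega^{L-l}$.

Put $\kappa'=(L+1)/(L-l)$ and sum the logarithms of these changes. Since $\Sigma_\perp\succeq I$, the final matrices satisfy

$$(\log2)\sum_k\Psi(z_k)-\kappa'\sum_k\Psi(z_k^*)\le\log\det\Sigma-\kappa'\log\det\Sigma_\perp\le(l+1)\log\|\Sigma\| .$$

Moreover $\|\Sigma\|\le1+\beta N\max_t\|x_t\|^2$. The point drawn in iteration $k$ is independent of $F_k$, so $m\,\mathrm E\,\Psi(z_k)=\mathrm E\,\mathrm{cost}(F_k)$ and $m\,\mathrm E\,\Psi(z_k^*)=\mathrm{cost}(F^*)$. Taking expectations and using $\kappa'/\log2\le3\kappa$ completes the proof. ∎
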